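\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}
\usepackage[paperwidth=8.5in, textwidth=6in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\var}{var}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}

\title{The price of guaranteed confidence intervals\\ for randomly shifted lattice rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a confidence interval for an integral guaranteed if it has its nominal coverage for every integrand with values in $[0,1]$. For a randomized quasi-Monte Carlo (RQMC) method with variance of order $n^{-\theta}$, Jain, Hickernell, Owen and Sorokin find guaranteed widths of order $N^{-\theta/(\theta+1)}$ from $N$ evaluations. We determine the best possible rate for lattice rules of prime sizes, one size per octave. Over the integrands for which these rules have error at most $\sigma_0n^{-\theta/2}$ at every shift, the minimax expected width is $N^{-\kappa}$ up to logarithmic factors, where $\kappa=1-1/(2\theta)$ for $1<\theta\le2$, $\kappa=(\theta+1)/4$ for $2\le\theta\le3$ and $\kappa=1$ for $\theta\ge3$. The lower bound holds for all adaptive randomized algorithms, and the constants do not depend on the dimension. For $1<\theta<3$ this rate is polynomially worse than both the integration error and the width attainable with nested rules. The exponent $1-1/(2\theta)$ is attained under a variance bound alone, by any RQMC method with a sample size in each octave. In that generality no nonadaptive design has a better exponent, for any $\theta>1$.
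\end{abstract}

\section{Introduction}

We ask how narrow a confidence interval for $\mu=\int_{[0,1)^d}f(\bsx)\,\mathrm{d}\bsx$ can be after $N$ evaluations of $f$. The interval must have coverage $1-\alpha$ for every $f$ with values in $[0,1]$. Its width is judged on those $f$ for which a given randomized quasi-Monte Carlo (RQMC) method works well.

This formulation comes from Jain, Hickernell, Owen and Sorokin \cite{JHOS}. They apply empirical Bernstein and betting intervals \cite{MP,WR} to $N/n$ replicates of an $n$ point rule with variance $\sigma_n^2$. Their benchmark width has order
\begin{equation}\label{eq:old}
\sigma_n\sqrt{n/N}+n/N .
\end{equation}
If $\sigma_n^2=\sigma_0^2n^{-\theta}$, then the best $n$ gives order $N^{-\theta/(\theta+1)}$, although one $N$ point rule has error of order $N^{-\theta/2}$. A width of order $1/N$ is unavoidable, because a set of that volume can go unsampled. It is natural to suspect that the rest of the gap is an artifact of replication.

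We show that part of it is an artifact and part of it is intrinsic. The setting is a common one: a table of rank-1 lattice rules with one prime size between each two consecutive powers of $2$. Consider the integrands for which those rules have error at most $\sigma_0n^{-\theta/2}$ at every shift. Our main result, Theorem~\ref{thm:main}, is that the minimax expected width over this class is $N^{-\kappa(\theta)}$ up to logarithmic factors, where
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\begin{cases}
1-1/(2\theta),&1<\theta\le2,\\
(\theta+1)/4,&2\le\theta\le3,\\
1,&\theta\ge3.
\end{cases}
\end{equation}
For $\theta\le2$ the same holds when only the variances are bounded. The lower bound allows any algorithm at all, sampling adaptively at arbitrary points. At $\theta=2$, the integral can be computed to within $O(1/N)$, but the best guaranteed width is about $N^{-3/4}$. Nested rules with the same error bounds allow a width of about $1/N$.

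Two constructions give the upper bounds. The first applies to every RQMC rule, including the scrambled Sobol' points of \cite{JHOS}. It replaces $n/N$ in~\eqref{eq:old} by $\sqrt n/N$, at the cost of logarithmic factors. The second uses the fact that lattice rules commute. Table~\ref{tab:rates} compares the exponents.

\begin{table}[t]\centering
\begin{tabular}{llcccc}
\toprule
Setting & Error bound & $\theta=3/2$ & $\theta=2$ & $\theta=5/2$ & $\theta=3$\\
\midrule
Replicates of any rule \cite{JHOS} & variance & 3/5 & 2/3 & 5/7 & 3/4\\
Any rule (Theorem~\ref{thm:any}) & variance & 2/3 & 3/4 & 4/5 & 5/6\\
Prime lattices, exact (Theorem~\ref{thm:main}) & every shift & 2/3 & 3/4 & 7/8 & 1\\
Nested lattices (Theorem~\ref{thm:lattice}) & every shift & 3/4 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{\label{tab:rates}An entry $\kappa$ means a guaranteed interval of expected width $N^{-\kappa}$, apart from logarithmic factors. The point estimate has exponent $\theta/2$ in every row.}
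\end{table}

The surveys \cite{Owen25,Owen26} point to \cite{JHOS} for finite sample RQMC intervals with bounded integrands, and we know of no published improvement on its rate. Student's $t$ intervals \cite{NT} and quantile intervals \cite{Pan} have asymptotic justifications. Other finite sample guarantees need more knowledge of $f$, such as a cone condition on its Fourier coefficients \cite{JH}, complete monotonicity \cite{GKOP}, or a bound on a Sobolev norm \cite{KR}. In nonparametric statistics it is well known that intervals adapt less well than point estimates \cite{Low}. The difficulty specific to our problem is that the algorithm chooses its own points and sees exact values.

Section~\ref{sec:background} has definitions and background. Section~\ref{sec:upper} constructs the intervals. Section~\ref{sec:lower} proves the main theorem, along with a lower bound for nonadaptive designs. Section~\ref{sec:discussion} discusses the scope of the results.

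\section{Background and notation}\label{sec:background}

We write $y_+=\max(y,0)$, and $[y]_t=\max(-t,\min(y,t))$ for $y$ clipped at $t$. A quantity is $\tilde O(b)$ if it is at most $Cb\log^C(N/\alpha)$. In Theorems~\ref{thm:any} and~\ref{thm:lattice} the constant $C$ is absolute. Elsewhere constants may depend on $\alpha$, $\theta$ and $\sigma_0$, but never on $d$ or on the rules.

\subsection{Guaranteed intervals}

An integrand is a measurable function $f:[0,1)^d\to[0,1]$. A procedure with budget $N$ evaluates $f$ at no more than $N$ points and returns a closed interval, of width $W$. Each point may depend measurably on earlier function values and on independent random numbers. The procedure is nonadaptive if the points do not depend on the function values.

Fix $0<\alpha<1/2$. A procedure is guaranteed if, for every integrand, its interval contains $\mu=\mu(f)$ with probability at least $1-\alpha$. The minimax width for a class $\cf$ is
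$$
w_N(\cf)=\inf\ \sup_{f\in\cf}\e(W),
$$
where the infimum is over guaranteed procedures with budget $N$. When we intersect intervals, an empty intersection is replaced by a single point.

\subsection{RQMC and lattice rules}

By an RQMC rule we mean any random list $\bsx_1,\dots,\bsx_n$ of individually uniform points. One replicate is $Y=(1/n)\sum_if(\bsx_i)$. It has mean $\mu$, and its variance is $\sigma_n^2$.

A table of lattice rules has sizes $n_j$ and generating vectors $\bsz_j\in\ints^d$ for $j\ge0$, with
\begin{equation}\label{eq:table}
2^j\le n_j<2^{j+1}\quad\text{and}\quad\gcd(z_{j,1},n_j)=1 .
\end{equation}
The usual choice $z_{j,1}=1$ satisfies the second condition. With addition modulo $1$, rule $j$ at shift $\bsu$ is
$$
Q_jf(\bsu)=\frac1{n_j}\sum_{i=0}^{n_j-1}f\Bigl(\bsu+\frac{i\bsz_j}{n_j}\Bigr).
$$
A uniform shift makes this an RQMC rule. The operators $Q_j$ commute and preserve integrals, and $Q_0$ is the identity. The table is nested if each unshifted point set is contained in the next one. Let
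$$
s_j(f)=\|Q_jf-\mu\|_2\quad\text{and}\quad e_j(f)=\sup_{\bsu}|Q_jf(\bsu)-\mu|.
$$
For $\theta>1$ and $\sigma_0>0$ we consider the classes of integrands
$$
\cv_\theta=\{f\mid s_j(f)\le\sigma_0n_j^{-\theta/2}\ \text{for all } j\},\qquad
\cu_\theta=\{f\mid e_j(f)\le\sigma_0n_j^{-\theta/2}\ \text{for all } j\}.
$$
The class $\cv_\theta$ expresses the variance model of \cite{JHOS} as an upper bound. The smaller class $\cu_\theta$ is the form in which the worst case theory of lattice rules in Korobov spaces supplies its bounds \cite{Kuo}, because those norms are shift invariant.

\subsection{Hoeffding and empirical Bernstein intervals}

Take $R\ge2$ independent copies of a random variable in $[-t,t]$, with sample variance $\hat s^2$. Each of
\begin{equation}\label{eq:classical}
t\sqrt{\frac{2\log(2/\gamma)}R}
\qquad\text{and}\qquad
\sqrt{\frac{2\hat s^2\log(4/\gamma)}R}+\frac{14t\log(4/\gamma)}{3(R-1)}
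\end{equation}
bounds the absolute error of the sample mean with probability at least $1-\gamma$. The first is from \cite{Hoeffding} and the second is from Theorem 4 of \cite{MP}.

\section{Narrower intervals}\label{sec:upper}

The term $n/N$ in~\eqref{eq:old} allows for rare replicates far from $\mu$. Such a replicate can be recognized from a few of its points. We will clip the replicates to a short range and use many partial replicates to bound the bias from clipping.

\subsection{Bounding the effect of clipping}

The next lemma looks for large deviations with many small samples, and for small deviations with a few large samples. This allocation is known in property testing as Levin's work investment strategy \cite{Goldreich}.

\begin{lemma}\label{lem:audit}
Let $(V_1,\dots,V_n)$ be any random vector in $[-\tau,\tau]^n$, with average $\bar V$. Fix $t\ge0$, $0<\eta\le\tau$ and $0<\gamma<1$, and let $\Delta=\e((|\bar V|-t)_+)$. By nonadaptively reading at most
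$$17\sqrt n\,(\tau/\eta)\log^{3/2}(4\tau/\eta)$$
entries from independent copies of the vector, one can compute $\hat\Delta$ with
$$
\Pr(\Delta\le\hat\Delta)\ge1-\gamma\quad\text{and}\quad
\e(\hat\Delta)\le48\Delta+4\eta\log(e/\gamma).
$$
\end{lemma}

\begin{proof}
Let $u$ range over $\tau2^{-i}$ for $1\le i\le\lceil\log_2(\tau/\eta)\rceil$. For each $u$, take $T_u=\lceil u/\eta\rceil\le2u/\eta$ fresh copies and put $k_u=\lceil32\tau^2u^{-2}\log(4\tau/\eta)\rceil$. In each copy, let $\hat V$ be the average of $k_u$ entries drawn with replacement. If $k_u\ge n$, read all the entries instead and let $\hat V=\bar V$. By Hoeffding's inequality, given the copy,
$$\Pr(|\hat V-\bar V|>u/4)\le\eta/(2\tau)\le1/2.$$
Record an alarm if $|\hat V|>t+u/2$. Let $\nu$ be the total number of alarms and set
$$\hat\Delta=\eta\bigl(1+3\nu+4\log(1/\gamma)\bigr).$$

A copy with $|\bar V|>t+u$ gives an alarm with probability at least $1/2$. Splitting the tail integral at the values $u$ gives
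$$
\Delta\le\eta+\sum_uu\Pr(|\bar V|>t+u)\le\eta+2\eta\,\e(\nu).
$$
The alarms are independent, so $\e(2^{-\nu})\le\exp(-\e(\nu)/2)$. By Markov's inequality, $\e(\nu)\le2\nu\log2+2\log(1/\gamma)$ with probability at least $1-\gamma$, and then $\Delta\le\hat\Delta$.

An alarm requires $|\bar V|>t+u/4$ or $|\hat V-\bar V|>u/4$. The values $u$ below $4y$ sum to at most $8y_+$, and $\sum_uT_u\le2\tau/\eta$. Hence $\e(\nu)\le16\Delta/\eta+1$, which gives the bound on $\e(\hat\Delta)$.

For each $u$ we read at most $T_u\sqrt{nk_u}\le2(\tau/\eta)\sqrt{33n\log(4\tau/\eta)}$ entries. There are at most $\log_2(2\tau/\eta)$ values of $u$.
\end{proof}

\subsection{Any RQMC rule}

\begin{theorem}\label{thm:any}
For any RQMC rule with $n\le N/2$ points, there is a guaranteed nonadaptive procedure that uses $\tilde O(N)$ evaluations and satisfies, for every integrand,
$$
\e(W)=\tilde O\Bigl(\sigma_n\sqrt{n/N}+\sqrt n/N\Bigr).
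$$
It does not use the value of $\sigma_n$.
\end{theorem}

\begin{proof}
Let $R=\lceil N/n\rceil$. Compute a pilot replicate $c$ and condition on it. Let $t$ range over the $G=1+\lceil\log_2N\rceil$ values $1,1/2,\dots,2^{1-G}$, and put $\gamma=\alpha/(2G)$. For each $t$,
$$
\bigl|\mu-c-\e([Y-c]_t)\bigr|\le\Delta_t:=\e((|Y-c|-t)_+).
$$
Bound $\Delta_t$ by Lemma~\ref{lem:audit}, with $V_i=f(\bsx_i)-c$, $\tau=1$ and $\eta=\sqrt n/N$. Form the empirical Bernstein interval~\eqref{eq:classical} from $R$ copies of $[Y-c]_t$, shift it by $c$, and widen it by $\hat\Delta_t$ on each side. The intersection of these $G$ intervals has coverage at least $1-\alpha$. It costs $\tilde O(N)$ evaluations, at points that do not depend on $c$.

Clipping does not increase a variance, so $\e(\hat s)\le\sigma_n$. From $(|y|-t)_+\le y^2/(4t)$, the mean of $\Delta_t$ over the pilot is at most $\sigma_n^2/(2t)$. Also $\Delta_1=0$. Consider the smallest grid value $t\ge\min(1,\sigma_n\sqrt R)$. It has $\e(\Delta_t)\le\sigma_n/(2\sqrt R)$ and $t\le2\sigma_n\sqrt R+1/N$. Its interval therefore has expected width $\tilde O(\sigma_n/\sqrt R+\eta)$.
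\end{proof}

If $\sigma_n^2\le\sigma_0^2n^{-\theta}$ with $\theta>1$, then $n=\Theta(N^{1/\theta})$ gives width $\tilde O(N^{-1+1/(2\theta)})$. This $n$ is polynomially larger than the choice $\Theta(N^{1/(\theta+1)})$ in \cite{JHOS}.

\subsection{Lattice rules}

Lattice rules can check one another. Applying rule $j+1$ to $Q_jf$ gives the same number as applying rule $j$ to $Q_{j+1}f$. That number is the mean of an array, computed once by rows and once by columns. Comparisons of rows with columns are familiar from tests for product codes \cite{BS}. Here they let us pass a bound on the clipping bias from each rule to the next.

\begin{theorem}\label{thm:lattice}
For any table~\eqref{eq:table} and $N\ge4$, there is a guaranteed nonadaptive procedure that uses $\tilde O(N)$ evaluations and satisfies, for every integrand,
\begin{equation}\label{eq:commute}
\e(W)=\tilde O\Bigl(\frac1N\Bigl(1+\max_{n_j\le\sqrt N}n_j^{3/2}e_j(f)\Bigr)\Bigr).
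\end{equation}
If the table is nested, there is such a procedure with the maximum replaced by $\max_{n_j\le N}n_je_j(f)$.
\end{theorem}

\begin{proof}
Let $J$ be the largest index with $n_J\le\sqrt N$. Since $n_{j+1}<4n_j$, we have $n_J>\sqrt N/4$. Put $c=Q_Jf(\boldsymbol 0)$. For each power of two $\Lambda\in[1,4N]$ define
$$
\tau_j=\Lambda n_j^{-3/2}\quad\text{and}\quad h_j=[Q_jf-c]_{\tau_j},\qquad0\le j\le J.
$$
Then $h_0=f-c$. Because the $Q_j$ preserve integrals, every integrand satisfies
\begin{equation}\label{eq:telescope}
\mu=c+\int h_J+\sum_{j<J}\int\bigl(Q_{j+1}h_j-Q_jh_{j+1}\bigr).
\end{equation}

At a uniform shift, $Q_{j+1}h_j-Q_jh_{j+1}$ is the average of a vector with $n=n_j+n_{j+1}$ entries. These are $n_{j+1}$ values of $(n/n_{j+1})h_j$ and $n_j$ values of $-(n/n_j)h_{j+1}$. Each is at most $5\tau_j$ in magnitude and costs at most $4n_j$ evaluations of $f$. Lemma~\ref{lem:audit} with $t=0$ and $\eta=\Lambda/N$ gives a confidence bound $\hat\Delta_j$ on the magnitude of term $j$ of the sum. Its cost is $\tilde O(n_j^{3/2}\tau_j/\eta)=\tilde O(N)$.

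Estimate $\int h_J$ from $\lceil N/n_J\rceil$ uniform shifts. Hoeffding's half width is
$$\tilde O\bigl(\tau_J\sqrt{n_J/N}\bigr)=\tilde O(\Lambda/N).$$
Equation~\eqref{eq:telescope} now gives an interval for $\mu$ for each $\Lambda$. Divide $\alpha$ equally among all $O(\log^2N)$ confidence statements and intersect the intervals.

Let $\Lambda_*\le N$ be the maximum in~\eqref{eq:commute}, and consider the smallest grid value $\Lambda\ge2\Lambda_*$. Then $|Q_jf-c|\le e_j+e_J\le\tau_j$, so nothing is clipped, and
$$Q_{j+1}h_j-Q_jh_{j+1}=Q_{j+1}Q_jf-Q_jQ_{j+1}f=0.$$
Hence $\e(\hat\Delta_j)=\tilde O(\Lambda/N)$ for each $j$, and~\eqref{eq:commute} follows.

For a nested table, take the largest $J$ with $n_J\le N$ and put $\tau_j=\Lambda/n_j$. Now $Q_{j+1}h_j-Q_jh_{j+1}$ can be computed from one replicate of rule $j+1$. Treat it as a vector with one entry, bounded by $2\tau_j$. Lemma~\ref{lem:audit} then costs $\tilde O(n_j\tau_j/\eta)=\tilde O(N)$. Also $|\int h_J|\le\tau_J\le4\Lambda/N$ without any sampling. The rest of the argument is the same.
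\end{proof}

\section{Optimal widths}\label{sec:lower}

\subsection{Three lemmas}

Let $\zeta=(1-2\alpha)/4$. The first lemma is the usual reduction to testing.

\begin{lemma}\label{lem:test}
Let $f_0$ and $f_1$ be random integrands with
$$\Pr(f_0\in\cf,\ \mu(f_0)=1/2)\ge1-\zeta\quad\text{and}\quad\Pr(\mu(f_1)\ge1/2+\epsilon)\ge1-\zeta.$$
If the outputs of a guaranteed procedure on $f_0$ and $f_1$ are within total variation distance $\zeta$, then $\sup_{f\in\cf}\e(W)\ge\zeta\epsilon$.
\end{lemma}

\begin{proof}
The upper endpoint is at least $1/2+\epsilon$ with probability at least $1-\alpha-\zeta$ under $f_1$, and so with probability at least $1-\alpha-2\zeta$ under $f_0$. With probability at least $1-\alpha-\zeta$ we have $f_0\in\cf$ and an interval containing $1/2$. Thus $\Pr(f_0\in\cf,\ W\ge\epsilon)\ge1-2\alpha-3\zeta=\zeta$.
\end{proof}

The second is a standard use of the chain rule. Let $X$ be a centered Gaussian process with continuous paths on the circle, and let $g$ be a continuous function. For a finite set $A$, let $\ci(A)$ be the least nonnegative number for which
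$$
\Bigl(\sum_{x\in A}v_xg(x)\Bigr)^2\le\ci(A)\var\Bigl(\sum_{x\in A}v_xX(x)\Bigr)\quad\text{for all real }(v_x),
$$
or infinity if there is none.

\begin{lemma}\label{lem:gauss}
Suppose that an adaptive procedure reads a set $A$ of at most $N$ points, and that $\ci$ is finite on every set it can read. Let $P_0$ and $P_g$ be the laws of its full record on inputs $X$ and $X+g$. Then their Kullback--Leibler divergence is $\mathrm{KL}(P_0\,\|\,P_g)=\e_0(\ci(A))/2$.
\end{lemma}

\begin{proof}
Condition on the procedure's random numbers. For a fixed set $A$, the divergence between the two Gaussian laws is $\ci(A)/2$. Given the values on $A$, the two conditional laws at a new point $x$ are Gaussian with a common variance, and the difference of their means does not depend on those values. Their divergence is therefore a constant, equal to $(\ci(A\cup\{x\})-\ci(A))/2$ by the chain rule. The chain rule for the adaptive record sums these increments.
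\end{proof}

The third says that an exponential sum with few terms cannot concentrate on a sparse set of integers. Such inequalities are known \cite{Kos,CKPS}. We include a short proof of a crude version, following the annihilating polynomial method of \cite{CKPS}.

\begin{lemma}\label{lem:sparse}
Let $N\ge2$ and $p(l)=\sum_{r=1}^Nc_r\omega_r^l$, with complex $c_r$ and $|\omega_r|=1$. If $I$ is an interval of at least $8N^3$ integers, then
$$\max_{l\in I}|p(l)|^2\le\frac{220N^6}{|I|}\sum_{l\in I}|p(l)|^2.$$
\end{lemma}

\begin{proof}
Let $\varrho=1-1/N$ and $\phi(z)=(1-z)\sum_{k=0}^{N^2-1}(\varrho z)^k$. For $|z|=1$ we have $|1-\varrho z|\ge(1+\varrho)|1-z|/2$, and so
$$|\phi(z)|\le\frac{2(1+\varrho^{N^2})}{1+\varrho}\le(1+1/N)^2.$$
For an integer $h$, let $q(z)=\prod_r\phi(z/\omega_r^h)=\sum_{i=0}^{N^3}q_iz^i$. Then $q_0=1$, and $\sum_i|q_i|^2\le e^4$ by Parseval's identity. As $q$ vanishes at every $\omega_r^h$, we have $\sum_iq_ip(l+ih)=0$. Hence
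$$|p(l)|^2\le e^4\sum_{i=1}^{N^3}|p(l+ih)|^2.$$
For $l\in I$ there are at least $|I|/(4N^3)$ values of $h$ that keep all the points $l+ih$ in $I$. Average over those $h$. Each point of $I$ occurs at most once for each $i$, and $4e^4<220$.
\end{proof}

\subsection{Lattice rules with coprime sizes}

\begin{theorem}\label{thm:main}
Let the table~\eqref{eq:table} have pairwise coprime sizes, for instance primes. For every $\theta>1$, $\sigma_0>0$ and $0<\alpha<1/2$ there is $c>0$ such that, for all large $N$,
$$
c\,N^{-\kappa(\theta)}(\log N)^{-3}\le w_N(\cu_\theta)=\tilde O(N^{-\kappa(\theta)}),
$$
with $\kappa$ from~\eqref{eq:kappa}. For $\theta\le2$, both bounds also hold for $w_N(\cv_\theta)$. A nonadaptive procedure that uses neither $\theta$ nor $\sigma_0$ attains the upper bounds.
\end{theorem}

For the lower bound we take a noisy integrand that every rule with at least $m$ points integrates exactly. We then add a small bias on a fraction of about $m/N$ of the cosets of those rules. There is too little budget to inspect many cosets in full, and the noise conceals the bias in a partial inspection. Smaller rules cancel much of the noise, but by coprimality each of their replicates meets a biased coset only once.

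\begin{proof}
For the upper bounds, intersect the intervals of Theorem~\ref{thm:any} for all $n_j\le N/2$ with the interval of Theorem~\ref{thm:lattice}, dividing $\alpha$ equally. A size $n_j=\Theta(N^{1/\theta})$ gives $\tilde O(N^{-1+1/(2\theta)})$ on $\cv_\theta\supset\cu_\theta$. On $\cu_\theta$, the maximum in~\eqref{eq:commute} is at most $\sigma_0N^{(3-\theta)_+/4}$. Replacing $N$ by $N/(C\log^C(N/\alpha))$ brings the cost within budget.

For the lower bound, fix a guaranteed procedure with budget $N$. If $\theta>3$, let $f_0=1/2$, and obtain $f_1$ by raising the value to $1$ on a random one of $\lceil N/\zeta\rceil$ equal strips. The run on $f_0$ visits that strip with probability at most $\zeta$, so Lemma~\ref{lem:test} gives order $1/N$.

From here on $1<\theta\le3$. Our integrands depend only on the first coordinate $x$, regarded as a point of the circle. By~\eqref{eq:table}, $Q_j$ then averages over the shifts $i/n_j$, so it keeps exactly the frequencies divisible by $n_j$.

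Let $\vartheta=\min(\theta,2)$, and let $m=2^J$ be the largest power of two with $m^\vartheta\le N$. Fix $\beta\in(0,1)$ with $4\beta+\sqrt{5\beta}\le\zeta$. Set
\begin{gather*}
L=\lceil7\log_2N\rceil,\qquad B=n_1\cdots n_L,\qquad M=N^7,\qquad D=BM,\\
a=(\log N)^{-5/2},\qquad b=(Jm^{1+\theta-\vartheta})^{-1/2},\qquad\delta=\beta m/N.
\end{gather*}
For large $N$ we have $2\le J\le L$, and $\log D=O(\log^2N)$.

\medskip\noindent\emph{Step 1: a random integrand in $\cu_\theta$.}
For $k\in\ints$ let
$$
\psi(k)=\sum_{0\le j<J,\ n_j\mid k}n_j^{\theta-1}\ge1
\quad\text{and}\quad
\lambda_k=\frac{D}{(D^2+k^2)\psi(k)}.
$$
Let $\ck_\infty$ be the set of integers divisible by no $n_j$ with $j\ge J$. Let $\ck_L\supset\ck_\infty$ be the set divisible by none of $n_J,\dots,n_L$. Neither contains $0$. With independent standard Gaussian $\xi_k$ and $\xi_k'$, define
$$
X(x)=\sum_{k\in\ck_\infty,\ k>0}\sqrt{2\lambda_k}\,\bigl(\xi_k\cos(2\pi kx)+\xi_k'\sin(2\pi kx)\bigr).
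$$

A centered Gaussian trigonometric polynomial of degree at most $n$, with pointwise variance at most $s^2$, has expected supremum norm at most $Cs\sqrt{\log(2n)}$. This is the Salem--Zygmund bound \cite[Chapter 6]{Kahane}. Split the series into the blocks $k\le D$ and $2^iD<k\le2^{i+1}D$ for $i\ge0$. For $j<J$, a fraction $1/n_j$ of each block is divisible by $n_j$, and there $\psi(k)\ge n_j^{\theta-1}$. The blocks of $Q_jX$ thus have variances at most $2n_j^{-\theta}$ and $2^{1-i}n_j^{-\theta}$, respectively. It follows that the sum over blocks converges uniformly almost surely, and that
$$
\e\Bigl(\,\sum_{0\le j<J}n_j^{\theta/2}\|Q_jX\|_\infty\Bigr)=O\bigl(J\sqrt{\log D}\bigr)=O(\log^2N).
$$
For every $j\ge J$ we have $Q_jX=0$.

Let $f_0$ be $1/2+aX$ truncated to $[0,1]$. By Markov's inequality, with probability tending to one, $a\|X\|_\infty\le1/4$, $\mu(f_0)=1/2$ and $f_0\in\cu_\theta$.

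\medskip\noindent\emph{Step 2: rules beyond $L$ remove little variance.}
Let $A$ have at most $N$ points, let $v_x$ be real, and put $\hat v(k)=\sum_{x\in A}v_xe^{2\pi\mathrm{i}kx}$. We claim that for large $N$,
\begin{equation}\label{eq:sieve}
\var\Bigl(\sum_{x\in A}v_xX(x)\Bigr)=\sum_{k\in\ck_\infty}\lambda_k|\hat v(k)|^2\ge\frac18\sum_{k\in\ck_L}\lambda_k|\hat v(k)|^2 .
\end{equation}
The set $\ck_L$ is a union of classes $\{k_0+Bl\mid l\in\ints\}$ with $0<k_0<B$, and $\psi$ is constant on each class. Fix one. Partition the values of $l$ into the intervals $[-M,M)$, $[2^iM,2^{i+1}M)$ and $[-2^{i+1}M,-2^iM)$ for $i\ge0$. On any such interval $I$, the weights $\lambda_k$ vary by at most a factor of $4$, and $0<|k|\le3B|I|$.

At most $\log_2(3B|I|)$ of the sizes $n_j$ with $j>L$ are small enough to divide one of these $k$. Each is coprime to $B$, so it divides $k$ for at most $|I|/n_j+1$ values of $l$. The fraction of $I$ with $k\notin\ck_\infty$ is therefore at most
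$$2^{-L}+\frac{\log_2(3B|I|)}{|I|}=O(N^{-7}\log^2N),$$
uniformly in $I$ and $k_0$. Lemma~\ref{lem:sparse} applies to $p(l)=\hat v(k_0+Bl)$. For large $N$ it shows that these values carry at most half of $\sum_I|p(l)|^2$. Restoring the weights and summing gives~\eqref{eq:sieve}.

\medskip\noindent\emph{Step 3: the biased integrand.}
Divide the circle into $D$ equal cells indexed by $\ints_D$. For an array $H:\ints_D\to\mathbb{R}$ define the continuous function
$$H^\sharp(x)=H(\lfloor Dx\rfloor)\,|\sin(\pi Dx)|.$$
A \emph{row} is a coset of the subgroup of $\ints_D$ of order $n_J\cdots n_L$. Mark each row independently with probability $\delta$, independently of $X$. Let $S$ be the union of the marked rows and put $g_S=(b1_S)^\sharp$. Let $f_1$ be $1/2+a(X+g_S)$ truncated to $[0,1]$.

There are at least $M$ rows and $\delta M\to\infty$. With probability tending to one, at least a fraction $\delta/2$ of the rows are marked and no truncation occurs. Then
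\begin{equation}\label{eq:gap}
\mu(f_1)\ge\frac12+\epsilon,\qquad\epsilon=\frac{ab\delta}\pi .
\end{equation}

\medskip\noindent\emph{Step 4: bounding information by interpolation.}
For $j\le L$, let $Q_j$ act on arrays by averaging over the subgroup of order $n_j$. These are commuting orthogonal projections for the Euclidean inner product, and $(Q_jH)^\sharp=Q_j(H^\sharp)$. Define
$$
\Psi=\sum_{0\le j<J}n_j^{\theta-1}Q_j\quad\text{and}\quad\Pi=\prod_{j=J}^L(\mathrm{Id}-Q_j).
$$
Suppose that $\Pi H=H$. Then $h=H^\sharp$ has an absolutely convergent Fourier series supported on $\ck_L$. On functions, $\Psi$ multiplies frequency $k$ by $\psi(k)$. Parseval's identity gives
$$
\sum_k\frac{|\hat h(k)|^2}{\lambda_k}
=D\int h\,\Psi h+\frac1{4\pi^2D}\int h'\,\Psi h'
=\Bigl(\frac12+\frac18\Bigr)\langle H,\Psi H\rangle .
$$
If also $|A|\le N$ and $h=g_S$ on $A$, then $\sum_{x\in A}v_xg_S(x)=\sum_{k\in\ck_L}\hat h(k)\hat v(k)$. By the Cauchy--Schwarz inequality and~\eqref{eq:sieve}, the quantity $\ci$ for $g=g_S$ satisfies
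\begin{equation}\label{eq:info}
\ci(A)\le5\langle H,\Psi H\rangle .
\end{equation}

Next let $A_r$ be a set of at most $m/4$ cells in row $r$. We construct an array $U_r$, supported on that row, with
\begin{equation}\label{eq:row}
\Pi U_r=U_r,\qquad U_r=1\ \text{on }A_r,\qquad\|U_r\|^2\le2|A_r|.
\end{equation}
An array $V$ supported on $A_r$ has $\|Q_jV\|^2\le|A_r|\,\|V\|^2/n_j$, by the Cauchy--Schwarz inequality in each coset. Since $\sum_{j\ge J}1/n_j\le2/m$,
$$\langle V,\Pi V\rangle\ge\|V\|^2-\sum_{j=J}^L\|Q_jV\|^2\ge\frac12\|V\|^2.$$
So the submatrix $\Pi_r$ of $\Pi$ indexed by $A_r$ has all eigenvalues at least $1/2$. Take $V=\Pi_r^{-1}\boldsymbol1$, extended by zero, and $U_r=\Pi V$. The operator $\Pi$ acts within rows, and $\|U_r\|^2=\langle\boldsymbol1,\Pi_r^{-1}\boldsymbol1\rangle$, so~\eqref{eq:row} holds. For empty $A_r$ take $U_r=0$.

For $j<J$, coprimality implies that a coset of order $n_j$ meets a row at most once. Thus $\langle U_r,Q_jU_r\rangle=\|U_r\|^2/n_j$. As $n_j<m$ for these $j$,
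\begin{equation}\label{eq:norms}
\langle U_r,\Psi U_r\rangle=\|U_r\|^2\sum_{j<J}n_j^{\theta-2}\le Jm^{\theta-\vartheta}\|U_r\|^2
\quad\text{and}\quad\|\Psi\|\le Jm^{\theta-1}.
\end{equation}

\medskip\noindent\emph{Step 5: the two integrands cannot be distinguished.}
For fixed $S$, make the procedure abort just before it would exceed $m/4$ distinct visited cells in a marked row. By~\eqref{eq:info} and~\eqref{eq:row}, $\ci$ is finite on every set that this modified procedure can read. Let $K_S$ be the divergence in Lemma~\ref{lem:gauss} for this procedure and $g=g_S$. Here we let the record include the untruncated values.

Consider the unmodified run on $f_0$, which is independent of $S$. Let $A_r$ be the first $m/4$ distinct cells that it visits in row $r$, or all of them if there are fewer. Form the arrays $U_r$. They have disjoint supports, and $\sum_r\|U_r\|^2\le2N$. Put
$$H_S=b\sum_{r\text{ marked}}U_r\quad\text{and}\quad U=\sum_rU_r.$$
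The modified run on $f_0$ is an initial part of the unmodified one, so $H_S^\sharp=g_S$ at every point it reads. Averaging over $S$ and using~\eqref{eq:norms},
\begin{align*}
\e_S\langle H_S,\Psi H_S\rangle
&=b^2\delta(1-\delta)\sum_r\langle U_r,\Psi U_r\rangle+b^2\delta^2\langle U,\Psi U\rangle\\
&\le2NJb^2\bigl(\delta m^{\theta-\vartheta}+\delta^2m^{\theta-1}\bigr)
=2\beta+2\beta^2m^\vartheta/N\le4\beta .
\end{align*}
Lemma~\ref{lem:gauss} and~\eqref{eq:info} give $\e_S(K_S)\le10\beta$. This way of averaging a divergence over alternatives is familiar from bandit lower bounds \cite{Auer}.

The unmodified run on $f_0$ visits more than $m/4$ cells in at most $4N/m$ rows. The modified run on $f_0$ therefore aborts with probability at most $4N\delta/m=4\beta$. By Pinsker's and Jensen's inequalities, any event $E$ determined by the output satisfies
$$
\Pr\nolimits_{f_0}(E)\le4\beta+\Pr\nolimits_{f_0}(E,\text{ no abort})
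\le4\beta+\sqrt{5\beta}+\Pr\nolimits_{f_1}(E).
$$
The outputs are thus within total variation distance $\zeta$. Lemma~\ref{lem:test} and~\eqref{eq:gap} give, for some $c'>0$,
$$
\sup_{f\in\cu_\theta}\e(W)\ge\frac{\zeta ab\delta}\pi\ge\frac{c'\,m^{(1-\theta+\vartheta)/2}}{N\log^3N}.
$$
Finally, $m>N^{1/\vartheta}/2$ and $1-(1-\theta+\vartheta)/(2\vartheta)=\kappa(\theta)$. The bound for $\cv_\theta$ follows from $\cu_\theta\subset\cv_\theta$.
\end{proof}

Both changes of regime in~\eqref{eq:kappa} can be seen in the proofs. The sum $\sum_jn_j^{\theta-2}$ in~\eqref{eq:norms} measures what the smaller rules reveal about one coset of a larger rule. It grows polynomially only when $\theta>2$. The cost of passing from one rule to the next in Theorem~\ref{thm:lattice} is governed by $n_j^{3/2}e_j$, which stays bounded once $\theta\ge3$.

\subsection{Nonadaptive designs under a variance bound}

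The intervals in \cite{JHOS} use nonadaptive designs, and their analysis uses only the variance model. Within that framework the exponent from Theorem~\ref{thm:any} is the best possible for every $\theta>1$. Nesting does not help.

\begin{theorem}\label{thm:nonadaptive}
Let the table~\eqref{eq:table} have $n_j=2^j$, and let $\theta>1$. There is $c>0$ such that, for all large $N$, every guaranteed nonadaptive procedure with budget $N$ has
$$\sup_{f\in\cv_\theta}\e(W)\ge cN^{-1+1/(2\theta)}.$$
\end{theorem}

\begin{proof}
Let $\beta=\zeta/6$, let $m$ be the least power of two with $m^\theta\ge N/\beta^4$, and put $M=\lceil m^{\theta-1}\rceil$. Divide the first coordinate into $Mm$ equal cells. Choose a residue modulo $M$ uniformly at random, and call its $m$ cells noisy. Both integrands equal $1/2+a\xi_i$ on the noisy cells, for signs $\xi_i$, and equal $1/2$ elsewhere. For $f_0$ the signs are uniformly random subject to summing to zero. For $f_1$ they are independent with mean $b=(\beta m)^{-1/2}$.

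We have $\mu(f_0)=1/2$, and $s_j(f_0)=0$ when $2^j\ge m$. For smaller $j$, sampling without replacement gives $\e(s_j(f_0)^2)\le a^22^{-j}/M$. Hence
$$\e\Bigl(\sum_j2^{j\theta}s_j(f_0)^2\Bigr)\le\frac{a^2}{2^{\theta-1}-1},$$
and a small enough constant $a\le1/2$ gives $\Pr(f_0\in\cv_\theta)\ge1-\zeta$. By Chebyshev's inequality, $\mu(f_1)\ge1/2+ab/(2M)$ with probability at least $1-4\beta$.

The design is independent of the integrand. The number $k$ of noisy cells that it visits has mean at most $N/M\le\beta^4m$, so $\Pr(k>\beta^3m)\le\beta$. Given the design and the residue, the signs seen under $f_0$ are within total variation distance $4k/m$ of independent fair signs, by the urn bound in \cite[Theorem 4]{DF}. Those seen under $f_1$ are within $b\sqrt k$ of fair signs, by Pinsker's inequality. The total distance is at most $\beta+4\beta^3+\beta\le\zeta$. Lemma~\ref{lem:test} applies with $\epsilon=ab/(2M)=\Theta(m^{1/2-\theta})=\Theta(N^{-1+1/(2\theta)})$.
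\end{proof}

\section{Discussion}\label{sec:discussion}

The convergence rate of an RQMC method does not determine how narrow a guaranteed interval can be. With the same error bounds at every shift, nested lattice rules allow the exponent $\min(\theta/2,1)$, while coprime ones allow only $\kappa(\theta)$. The latter is strictly smaller for $1<\theta<3$. Extensible lattices \cite{HN} are usually recommended because function values can be reused, and this gives another reason to prefer them. There is a classical parallel for Riemann sums, which converge almost everywhere along divisibility chains \cite{Jessen} but can diverge along the primes, even for bounded functions \cite{Rudin}.

The lower bounds concern classes defined by the errors of the tabulated rules. A smaller class, such as a ball in a Korobov space, may have more structure to exploit. We make no lower bound claim for scrambled nets, or for a table with a rule at every prime. We also did not optimize the constants and logarithmic factors, and we do not claim that the new intervals are narrower than the betting intervals at the budgets simulated in \cite{JHOS}.

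One case remains open for coprime tables. When $\theta>2$ and only the variances are bounded, our results place the optimal exponent for adaptive procedures between $1-1/(2\theta)$ and $\kappa(\theta)$. The obstacle is that rare large values of $Q_jf-\mu$ get clipped, and then the terms of the sum in~\eqref{eq:telescope} no longer vanish.

\end{document}
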